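\documentclass[a4paper,reqno]{amsart}
\usepackage{amssymb,amsmath,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{theorem*}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\M}{\mathbb M}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\bn}{\mathbf n}
\newcommand{\de}{\,\mathrm d}
\newcommand{\wto}{\rightharpoonup}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[2]{\smallskip\noindent\textit{\textbf{Step #1} (#2).}}

\begin{document}
\title{Twisted cracks and constrained structured deformations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the dimension reduction of structured deformations, slips and separations across a given direction are excluded either by a condition on the normals of the approximating cracks or by a condition on the limiting disarrangement tensor. We ask whether the two conditions select the same structured deformations when the protected directions form a smooth field of subspaces $V$. The answer depends on the growth exponent $p$ of the bulk energy: they do if and only if $p<2$ or $V$ is involutive. In both regimes we compute the relaxed energy, without convexity assumptions. For a contact field in three dimensions we locate the threshold on the logarithmic scale: deformations with cracks tangent to $V$ and with $|\nabla u|^2\log^{-\beta}(e+|\nabla u|)$ integrable exist if and only if $\beta>2$. Finally, we show that the membrane energy of a film with helicoidal fibres is discontinuous in $p$ at $p=2$.
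\end{abstract}
\keywords{Structured deformations, relaxation, dimension reduction, Frobenius theorem, jump sets}
\subjclass[2020]{49J45, 74A60, 74K15, 58A30}
\maketitle
\tableofcontents

\section{Introduction}
A structured deformation \cite{DPO,CF} is a pair $(g,G)$ obtained from deformations $u_n$ with many small cracks through the limits $u_n\to g$ and $\nabla u_n\wto G$. The tensor $\nabla g-G$ records the submacroscopic slips and separations, called disarrangements. In many bodies these cannot have every orientation. A stack of sheets separates only between the sheets, and a fibrous body splits along its fibres but not across them.

A restriction of this kind enters the theory of thin bodies of Carita, Matias, Morandotti, and Owen \cite{CMMO} in two forms. When dimension reduction comes first, the cracks must satisfy $\nu(u_n)\cdot e_3=0$. When disarrangements come first, the limit must satisfy $(\nabla g-G)e_3=0$. The two conditions are presented there as expressions of one requirement \cite[Remark 1.2 and Section 7]{CMMO}. The first implies the second, and in this paper we ask for the converse: \emph{if the disarrangement tensor respects some material directions, can it be produced by cracks that respect them?}

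We allow any smooth field $V$ of protected directions. A simple example is the film of \cite{CMMO} reinforced by unbreakable in-plane fibres whose angle varies through the thickness. The planes spanned by $e_3$ and the fibres violate the Frobenius condition, so no smooth surface is available for a crack. We shall see that this film cannot crack at all if the bulk energy grows at least quadratically. If the growth exponent is smaller than two, every layer splits as freely as if there were no twist.

\subsection{Statement of the problem and results}
Let $\Omega\subset\R^N$, $N\ge2$, be open and bounded. For $u\in SBV(\Omega;\R^m)$ and $U\subset\Omega$ set
\[
E(u;U):=\int_U W(\nabla u)\de x+\int_{U\cap S(u)}h([u],\nu(u))\de\cH^{N-1}.
\]
The densities are continuous and nonnegative, $h(-\lambda,-\nu)=h(\lambda,\nu)$, and for some $p>1$ and $c_0>0$:
\begin{itemize}
\item[$(H_1)$] $W(A)\ge c_0^{-1}|A|^p-c_0$ and $|W(A)-W(B)|\le c_0|A-B|(1+|A|^{p-1}+|B|^{p-1})$;
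\item[$(H_2)$] $c_0^{-1}|\lambda|\le h(\lambda,\nu)\le c_0|\lambda|$;
\item[$(H_3)$] $h(\cdot,\nu)$ is positively $1$-homogeneous;
\item[$(H_4)$] $h(\cdot,\nu)$ is subadditive.
\end{itemize}
For $N=m=3$ these are the hypotheses of \cite{CMMO}, with an additive constant allowed in the coercivity.

Let $V$ be a smooth field of $k$-dimensional subspaces of $\R^N$, defined near $\overline\Omega$, and let $P(x)$ be the orthogonal projection onto $V(x)$. The constraint on the cracks defines the space
\[
SBV_V(\Omega;\R^m):=\{u\in SBV(\Omega;\R^m):\ \nu(u)\perp V\ \ \cH^{N-1}\text{-a.e.\ on }S(u)\}
\]
and, for $(g,G)\in BV(\Omega;\R^m)\times L^p(\Omega;\R^{m\times N})$, the relaxed energy
\[
\cF_V(g,G):=\inf\Big\{\liminf_{n\to\infty}E(u_n;\Omega):\ u_n\in SBV_V,\ u_n\to g\text{ in }L^1,\ \nabla u_n\wto G\text{ in }L^p\Big\}.
\]
The constraint on the limit is
\begin{equation}\label{compat}
(Dg-G\cL^N)P=0,
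\end{equation}
and pairs satisfying it will be called \emph{$V$-compatible}. We write $\widehat V(x)$ for the span at $x$ of the smooth sections of $V$ and of their iterated Lie brackets. The field $V$ is \emph{involutive} if $\widehat V=V$. It is a \emph{contact field} if $N=3$ and locally $V=\bn^\perp$ with $\bn\cdot\operatorname{curl}\bn\ne0$.

Our first result is a Frobenius theorem for cracks, with its exact range of validity. Set $\Upsilon_\beta(s):=s^2\log^{-\beta}(e+s)$.

\begin{theorem*}[Theorems \ref{bracket}, \ref{logrigid}, and \ref{logflex}]
If $u\in SBV_V$ and $\nabla u\in L^2$, then $\nu(u)\perp\widehat V$ almost everywhere on $S(u)$. If $V$ is a contact field, there exists $u\in SBV_V$ with
\[
\cH^2(S(u))>0\qquad\text{and}\qquad\int_\Omega\Upsilon_\beta(|\nabla u|)\de x<\infty
\]
if and only if $\beta>2$. In that case one can also require $\cH^2(S(u))<\infty$.
\end{theorem*}

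The second result answers the question above and gives the energy.

\begin{theorem*}[Theorem \ref{main}]
The energy $\cF_V$ is finite on all $V$-compatible pairs if and only if $p<2$ or $V$ is involutive. For $p<2$ it has the integral representation \eqref{repr}, whose densities at $x$ depend only on the subspace $V(x)$. For $p\ge2$ the same formula holds with $\widehat V(x)$ in place of $V(x)$, provided $\widehat V$ has constant dimension.
\end{theorem*}

In particular, the two conditions of \cite{CMMO} select the same pairs for every $p$, once the second is imposed on the singular part of $Dg$ too. For $p<2$ a twist of $V$ neither raises nor lowers the energy. The consequences for dimension reduction are drawn in Theorem \ref{membrane}.

\begin{remark}
\textit{(i)} The closest earlier work concerns the tangency set of a single surface. By the theorems of Alberti \cite{Al} and Balogh \cite{Ba}, a $C^1$ surface can be tangent to a contact field on a set $T$ of positive area; see \cite{AMS} for currents. Alberti, Massaccesi, and Merlo \cite{AMM} proved that $\chi_T\in W^{s,1}$ is then possible for $s<1/2$ and impossible for $s>1/2$. Opening $T$ by a constant amount with finite energy requires $\chi_T\in W^{1-1/p,p}$, that is, $\chi_T\in W^{p-1,1}$, so this way of making cracks stops at $p=3/2$. Our construction corrects slopes scale by scale, as those Lusin-type theorems do. The new ingredient is that neighbouring pieces are never joined: they overlap and share the opening, like the \'echelon cracks seen in rocks \cite{PSD}.

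\textit{(ii)} Theorem \ref{bracket} combines H\"ormander's commutator argument \cite{Ho} with slicing. The logarithmic Theorem \ref{logrigid} is proved differently. The exponent $\beta=2$ reflects a competition between a summable sequence of areas and its reciprocals, of a kind familiar from \cite{JM}.

\textit{(iii)} For $V=\{0\}$ the energy $\cF_V$ is that of Choksi and Fonseca \cite{CF}. Their theorem and its recent extensions \cite{DF,FMZ,KKMZ} allow cracks of every orientation. We borrow the blow-up method from \cite{FM}, the use of truncations from \cite{CF}, the subadditive envelope from \cite{Si}, and the treatment of $G$ as an independent variable from \cite{KKMZ}. Two further tools are needed here: a constrained Alberti theorem (Lemma \ref{alberti}) and a procedure that untwists an arbitrary competitor (Lemma \ref{untwist}).
\end{remark}

After the preliminaries of Section \ref{sec:prel}, we prove rigidity in Section \ref{sec:rigid} and construct twisted cracks in Section \ref{sec:flex}. Section \ref{sec:relax} contains the relaxation theorem, Section \ref{sec:film} its application to films, and Section \ref{sec:concl} some closing comments.

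\section{Preliminaries}\label{sec:prel}
\subsection{Notation}
\begin{itemize}
\item[-] $Q:=(-\frac12,\frac12)^N$ and $Q(x_0,r):=x_0+rQ$;
\item[-] once $x_0\in\Omega$ is fixed, $V_r(x):=V(x_0+rx)$;
\item[-] $\M_L:=\{M\in\R^{m\times N}:M|_L=0\}$ for a subspace $L\subset\R^N$;
\item[-] $\int f(x,\Sigma):=\int f(x,\frac{\mathrm d\Sigma}{\mathrm d|\Sigma|})\de|\Sigma|$ for a measure $\Sigma$ and a positively $1$-homogeneous $f(x,\cdot)$;
\item[-] $e^{sX}$ is the flow of the vector field $X$;
\item[-] $\pi_l(z):=2^l\pi(2^{-l}z)$, where $\pi\in C^1(\R^m;\R^m)$ is fixed, $\pi(z)=z$ for $|z|\le1$, and $\pi(z)=0$ for $|z|\ge2$.
\end{itemize}

\subsection{$BV$ functions}
A function $u\in SBV$ lies in $SBV_V$ exactly when $D^su\,P=0$. Hence $SBV_V$ is a closed subspace of $BV$. It is stable under multiplication by cut-off functions and, by the chain rule \cite[Theorem 3.96]{AFP}, under composition on the left with Lipschitz $C^1$ maps. By $(H_4)$, the surface energy is subadditive in $u$. We use four more standard facts.

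\emph{Slicing} \cite[Theorems 3.107, 3.108]{AFP}. For $u\in BV$ and a unit vector $e$, the absolutely continuous, Cantor, and jump parts of $D_eu$ are the integrals of the corresponding parts for the restrictions of $u$ to the lines parallel to $e$. The integral of the number of jumps of these restrictions is $\int_{S(u)}|\nu(u)\cdot e|\de\cH^{N-1}$.

\emph{Reshetnyak's theorems} \cite[Theorems 2.38, 2.39]{AFP}. Let $f(x,M)$ be continuous and sublinear in $M$, with $0\le f\le C|M|$. Then $\Sigma\mapsto\int_\Omega f(x,\Sigma)$ is weakly-* lower semicontinuous. It is continuous under strict convergence, that is, when the total variations converge too.

\emph{Friedrichs' lemma} \cite{Fr}. If $v\in L^p$ has compact support and $\rho_\eps$ are mollifiers, then $(\rho_\eps*Dv)P-\rho_\eps*(Dv\,P)\to0$ in $L^p$.

\emph{Perturbation of the variable.} If $\Psi,\Psi'\colon\R^l\to\R^l$ are smooth, with gradients within $1/2$ of the identity, and $u\in BV(\R^l;\R^m)$, then
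\begin{equation}\label{perturb}
\|u\circ\Psi-u\circ\Psi'\|_{L^1}\le C\|\Psi-\Psi'\|_{L^\infty}|Du|(\R^l).
\end{equation}
Indeed, the convex combinations of $\Psi$ and $\Psi'$ are diffeomorphisms with Jacobian at least $2^{-l}$, which gives \eqref{perturb} for smooth $u$, and then in general.

\subsection{The energy densities}
For a subspace $L\subset\R^N$ define, using finite sums and $\inf\emptyset=+\infty$,
\begin{align}
\Phi_L(M)&:=\inf\Big\{\sum_ih(\lambda_i,\nu_i):\ \sum_i\lambda_i\otimes\nu_i=M,\ |\nu_i|=1,\ \nu_i\perp L\Big\},\label{Phi}\\
H_L(A,B)&:=\inf\Big\{\int_Q\big(W(B+\nabla\varphi-\Xi)+\Phi_L(A-B+\Xi)\big)\de x:\label{H}\\
&\hspace{22mm}\varphi\in C_c^\infty(Q;\R^m),\ \Xi\in C(\overline Q;\M_L),\ \int_Q\Xi\de x=0\Big\}.\notag
\end{align}
We also set $\widetilde\Phi(x,M):=\Phi_{V(x)}(M-MP(x))$.

\begin{proposition}\label{dens}
\begin{itemize}
\item[(i)] $\Phi_L$ is finite exactly on $\M_L$. The function $\widetilde\Phi$ is continuous, and it is sublinear and uniformly Lipschitz in $M$. Moreover, $\widetilde\Phi(x,\lambda\otimes\nu)\le h(\lambda,\nu)$ if $\nu\perp V(x)$.
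\item[(ii)] $H_L(A,B)$ is finite exactly when $A-B\in\M_L$. It is Borel in $(L,A,B)$, lower semicontinuous in $B$, and at most $W(B)+\Phi_L(A-B)$, with equality if $W$ is convex.
\item[(iii)] If $u\in BV(Q;\R^m)$ and $Z\in L^p(Q;\R^{m\times N})$ have compact support in $Q$, then
\[
H_L\Big(A,A+\int_QZ\de x\Big)\le\int_QW(A+Z)\de x+\int_Q\Phi_L(Du-Z\cL^N).
\]
\end{itemize}
\end{proposition}
\begin{proof}
(i) Sublinearity and the last claim follow from the definition. Expanding in an orthonormal basis of $L^\perp$ gives $\Phi_L(M)\le C|M|$ on $\M_L$. A rotation of the $\nu_i$ close to the identity multiplies the sum in \eqref{Phi} by $1+o(1)$, by $(H_2)$, $(H_3)$, and the continuity of $h$. This gives continuity in $x$.

(ii) The bound follows by taking $\varphi=0$, $\Xi=0$, and equality in the convex case by Jensen's inequality. Projecting $\Xi$ onto $\M_{L'}$ for $L'$ near $L$ shows that $H$ is upper semicontinuous on the closed set $\{A-B\in\M_L\}$. It is $+\infty$ elsewhere, hence Borel. Let $B_n\to B$ with $H_L(A,B_n)$ bounded. Almost optimal pairs have $\nabla\varphi_n-\Xi_n$ bounded in $L^p$, so using them for $B$ changes the integral by $O(|B_n-B|)$.

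(iii) We may assume that $\Sigma:=Du-Z\cL^N$ takes values in $\M_L$. Take $\varphi=\rho_\eps*u$ and $\Xi=\rho_\eps*\Sigma-\Sigma(Q)$, apply Jensen's inequality to the second term of \eqref{H}, and let $\eps\to0$.
\end{proof}

\section{The rigid regime}\label{sec:rigid}
\subsection{Quadratic growth}
\begin{theorem}\label{bracket}
Let $u\in SBV(\Omega;\R^m)$ with $\nabla u\in L^2$. If $\nu(u)$ is orthogonal $\cH^{N-1}$-a.e.\ on $S(u)$ to two smooth fields $X$ and $Y$, then the same is true of $Z:=[X,Y]$. In particular, if $u\in SBV_V$, then $\nu(u)\perp\widehat V$ a.e.\ on $S(u)$.
\end{theorem}
\begin{proof}
Replacing $u$ by $\zeta\arctan u_i$, with $\zeta$ a cut-off function, we may assume that $u$ is scalar and bounded and that $u,X,Y$ have compact support. The measure $X\cdot Du$ is the $L^2$ function $Xu:=X\cdot\nabla u$, so
\[
u\circ e^{sX}-u=\int_0^s(Xu)\circ e^{rX}\de r=sXu+o(s)\quad\text{in }L^2,
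\]
and likewise for $Y$. Put $\Lambda_s:=e^{-sY}\circ e^{-sX}\circ e^{sY}\circ e^{sX}$. Composition with each flow tends strongly to the identity on $L^2$. Therefore the four first-order terms cancel, and $\|u\circ\Lambda_s-u\|_{L^2}=o(s)$. Since $\Lambda_s=e^{s^2Z}+O(s^3)$ uniformly, \eqref{perturb} and the boundedness of $u$ give $\|u\circ\Lambda_s-u\circ e^{s^2Z}\|_{L^2}^2=O(s^3)$. Thus
\[
\lim_{r\to0^+}\frac1r\int|u\circ e^{rZ}-u|^2\de x=0.
\]
Near a point where $Z\ne0$, choose coordinates in which $Z=e_1$. For a $BV$ function $v$ of one variable, $\liminf_{r\to0^+}r^{-1}\int|v(t+r)-v(t)|^2\de t$ is at least the square of any of its jumps. By Fatou's lemma almost every slice of $u$ in the direction $e_1$ has no jumps, so $\nu(u)\cdot e_1=0$ a.e.\ on $S(u)$. The last claim follows by induction on the countably many iterated brackets of $Pe_1,\dots,Pe_N$.
\end{proof}

\subsection{The logarithmic threshold}
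\begin{theorem}\label{logrigid}
Let $V$ be a contact field. If $u\in SBV_V$ and $\Upsilon_2(|\nabla u|)\in L^1(\Omega)$, then $\cH^2(S(u))=0$.
\end{theorem}
\begin{proof}
Suppose not. We may take $u$ scalar. By Darboux's theorem we may work in a box with coordinates $(y_1,y_2,t)$ and base $D\subset\R^2$, in which $V$ is spanned by $X_1=\partial_{y_1}$ and $X_2=\partial_{y_2}+y_1\partial_t$.

\step1{Normalization}
The $t$-component of $\nu(u)$ does not vanish. Hence $u(y,\cdot)$ jumps for a set of $y$ of positive measure, say upwards. By countability there are numbers $c_1<c_2$ and $t_1<t_2<t_3<t_4$, and a compact set $K\subset D$ of positive measure, with this property: for $y\in K$ there is $t(y)\in(t_2,t_3)$ such that $u(y,\cdot)\le c_1$ on $(t_1,t(y))$ and $u(y,\cdot)\ge c_2$ on $(t(y),t_4)$.

Choose a smooth $\vartheta\colon\R\to[0,1]$ equal to $0$ below $c_1$ and to $1$ above $c_2$, and $\zeta\in C_c^\infty((t_1,t_4);[0,1])$ equal to $1$ on $[t_2,t_3]$. On $D\times\R$ set
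\[
v:=\zeta(t)\vartheta(u)+(1-\zeta(t))\chi_{\{t>t_2\}}.
\]
The second summand is smooth, so $f:=(X_1v,X_2v)$ is a function with $\Upsilon_2(|f|)\in L^1$. Moreover, $0\le v\le1$, $v=0$ for $t<t_1$, $v=1$ for $t>t_4$, and $v(y,\cdot)\in\{0,1\}$ for $y\in K$.

\step2{An inequality at every scale}
Put $b:=v(1-v)$ and
\[
\delta(y):=\int b^2\de t,\qquad \tau(y):=\int\big(\chi_{\{t>t_1\}}-3v^2+2v^3\big)\de t,\qquad\Gamma(y):=\int b|f|\de t.
\]
The first two functions measure the thickness and the height of the transition from $0$ to $1$. Note that $\delta=0$ on $K$. Since $\nu(v)\perp X_i$, the chain rule has no jump terms:
\[
X_i(b^2)=2b(1-2v)f_i,\qquad X_i(3v^2-2v^3)=6bf_i.
\]
Integrating in $t$, we find that $\delta,\tau\in W^{1,1}(D)$ and
\begin{equation}\label{grads}
|\nabla\delta|\le2\Gamma,\qquad|\nabla\tau-(0,y_1)|\le6\Gamma.
\end{equation}
Fix $r_0<e^{-2}$ with $K+[0,r_0]^2\subset D$, and let $0<r<r_0$. For a.e.\ $y\in K$ both functions are absolutely continuous along the boundary $\ell_y$ of $y+[0,r]^2$. We claim that
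\[
r^2\le6\int_{\ell_y\cap\{\delta<r^2\}}\Gamma\de\cH^1.
\]
If $\delta$ reaches the value $r^2$ on $\ell_y$, this follows from $\delta(y)=0$ and the first inequality in \eqref{grads}. Otherwise it follows from the second, because the circulations of $\nabla\tau$ and of $(0,y_1)$ around $\ell_y$ are $0$ and $r^2$. Integration over $y\in K$ yields
\begin{equation}\label{scale}
r\,\cL^2(K)\le24\int_{\{\delta<r^2\}}\Gamma\de y.
\end{equation}

\step3{Summation over the scales}
Divide \eqref{scale} by $r^2\log(1/r)$ and integrate over $(0,r_0)$. The left-hand side diverges. We have $\int_s^{r_0}\frac{\mathrm dr}{r^2\log(1/r)}\le\frac2{s\log(1/s)}$, and $\Gamma=0$ where $\delta=0$. Hence
\[
\int_{\{0<\delta<r_0^2\}}\int\frac{b\,|f|}{\sqrt\delta\,\log(1/\delta)}\de t\de y=+\infty.
\]
Where $|f|\le1/\delta$, the integrand is at most $b^2/\delta+C\Upsilon_2(|f|)$. Where $|f|>1/\delta$, it is at most $|f|^{3/2}\le C\Upsilon_2(|f|)$. Since $\int b^2/\delta\de t=1$, the integral is finite, a contradiction.
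\end{proof}

\section{The flexible regime}\label{sec:flex}
In this section $x=(y,t)\in\R^k\times\R^{N-k}$ with $1\le k<N$. We write $D:=(-N,N)^k$ and $U:=(-N,N)^N$, so that $U$ contains every rotated copy of $Q$.

\subsection{Branching partitions of unity}
Fix $0<\eta\le1/4$ and $\gamma>1$, and put $\eta_j:=\eta j^{-\gamma}$ for $j\ge1$. For $q\in2^{-j}\Z^k$, let $\psi_{j,q}$ be the characteristic function of $q+2^{-j}(-\frac12,\frac12)^k$, mollified by a product kernel supported in $2^{-j}\eta_j(-1,1)^k$. For each $j$ these functions sum to $1$. They overlap only in the set $O_j$ of points having a coordinate within $2^{-j}\eta_j$ of an odd multiple of $2^{-j-1}$. This set is $\Z^k$-periodic with density at most $2k\eta_j$, and $\sum_q|\nabla\psi_{j,q}|\le C2^j\eta_j^{-1}\chi_{O_j}$.

A \emph{word} of length $|\sigma|=j$ is a sequence $\sigma=(q_1,\dots,q_j)$ with $q_i\in2^{-i}\Z^k$, and $\sigma q$ is its extension by one letter. Set
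\[
\psi_\sigma:=\prod_{i\le j}\psi_{i,q_i},\qquad D_\sigma:=\{y:\ |y-q_i|_\infty<2^{-i}\text{ for all }i\le j\}\supset\operatorname{supp}\psi_\sigma,
\]
with $\psi_\emptyset=1$ and $D_\emptyset=\R^k$. Then $\sum_q\psi_{\sigma q}=\psi_\sigma$. By the product rule, $\Theta_j:=\sum_{|\sigma|=j}|\nabla\psi_\sigma|$ is at most $\sum_{i\le j}\sum_q|\nabla\psi_{i,q}|$, whence
\begin{equation}\label{Theta}
\Theta_j\le C2^j/\eta_j,\qquad\int_D\Theta_j\de y\le C2^j.
\end{equation}

\begin{lemma}\label{count}
The function $\cN(y):=\prod_{j\ge1}\#\{q:\psi_{j,q}(y)>0\}$ is integrable on $D$.
\end{lemma}
\begin{proof}
By the product structure we may take $k=1$, so that $\cN\le\prod_j(1+\chi_{O_j})$. Let $i<j$. The distance between the centres of an interval of $O_i$ and an interval of $O_j$ is a nonzero multiple of $2^{-j-1}$, hence at least twice the radius of the latter. If the intervals meet, this distance is therefore at most $2^{1-i}\eta_i$. So each interval of $O_i$ meets at most $8\eta_i2^{j-i}$ intervals of $O_j$. Counting chains of intervals gives, for $j_1<\dots<j_s$,
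\[
\cL^1([0,1]\cap O_{j_1}\cap\dots\cap O_{j_s})\le(8\eta_{j_1})\cdots(8\eta_{j_s}).
\]
Expanding the product, we get $\int_0^1\cN\de y\le\prod_j(1+8\eta_j)<\infty$.
\end{proof}

\begin{lemma}\label{branch}
For each word $\sigma$ let $v_\sigma$ be a $BV$ function on $U\cap\{y\in D_\sigma\}$ with $|v_\sigma|\le R$. Assume that, for some $\varrho\in L^1(D)$,
\[
\int|v_{\sigma q}-v_\sigma|(y,t)\de t\le4^{-|\sigma|}\varrho(y)\qquad\text{for a.e.\ }y\in D\cap D_{\sigma q}.
\]
Put $u_j:=\sum_{|\sigma|=j}\psi_\sigma v_\sigma$ and $f_j:=\sum_{|\sigma|=j}v_\sigma\otimes\nabla\psi_\sigma$, so that
\begin{equation}\label{Duj}
Du_j=f_j\cL^N+\sum_{|\sigma|=j}\psi_\sigma Dv_\sigma.
\end{equation}
Then $u_j\to u$ in $L^1(U)$ and $f_j\to f$ in $L^p(U)$ for every $p<2$, with
\[
\|u-v_\emptyset\|_{L^1}\le2\|\varrho\|_{L^1},\qquad\sup_j\|f_j\|_{L^p}\le C(N,p,R,\eta,\gamma)\|\varrho\|_{L^1}^{1/p}.
\]
If $\varrho$ is bounded and $\beta>\gamma+1$, then $\Upsilon_\beta(|f|)\in L^1(U)$.
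\end{lemma}
\begin{proof}
Summing over $|\sigma|=j-1$ and over $q$, we have
\[
u_j-u_{j-1}=\sum\psi_{\sigma q}(v_{\sigma q}-v_\sigma),\qquad f_j-f_{j-1}=\sum(v_{\sigma q}-v_\sigma)\otimes\nabla\psi_{\sigma q}.
\]
The first identity proves the claims on $u_j$. The second and \eqref{Theta} give
\[
\|f_j-f_{j-1}\|_{L^\infty}\le C2^jj^\gamma,\qquad\|f_j-f_{j-1}\|_{L^1}\le4^{1-j}\int_D\varrho\,\Theta_j\de y.
\]
Hence $\|f_j-f_{j-1}\|_{L^p}\le Cj^\gamma2^{j(1-2/p)}\|\varrho\|_{L^1}^{1/p}$. This is summable for $p<2$, and $f_0=0$.

If $\varrho$ is bounded, the second estimate in \eqref{Theta} gives $\|f-f_j\|_{L^1}\le C2^{-j}$, while $|f_j|\le R_j:=C2^jj^\gamma$. Thus $\cL^N(\{|f|>2R_j\})\le C2^{-j}/R_j$. Splitting $U$ according to $2R_j<|f|\le2R_{j+1}$, we obtain
\[
\int_U\Upsilon_\beta(|f|)\de x\le C+C\sum_j\frac{R_j^2}{j^\beta}\,\frac{2^{-j}}{R_j}\le C+C\sum_jj^{\gamma-\beta}<\infty.\qedhere
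\]
\end{proof}

\subsection{Approximate leaves}
Let $a\colon\R^N\to\R^{(N-k)\times k}$ be smooth, with $|a|+|\nabla a|\le\delta\le1$. We approximate the planes $\{(\xi,a(x)\xi):\xi\in\R^k\}$ by the graphs of the functions $\tau_\sigma(\cdot,t)$, where $\tau_\emptyset(y,t):=t$ and
\[
\tau_{\sigma q}(y,t):=\tau_\sigma(q,t)+a\big(q,\tau_\sigma(q,t)\big)(y-q).
\]
Put $\Psi_\sigma(y,t):=(y,\tau_\sigma(y,t))$. With $j=|\sigma|$ and $C=C(N)$,
\begin{align}
|\nabla_y\tau_\sigma-a\circ\Psi_\sigma|&\le C\delta2^{-j}&&\text{for }y\in D_\sigma,\label{T1}\\
|\tau_{\sigma q}-\tau_\sigma|&\le C\delta4^{-j}&&\text{for }y\in D_{\sigma q},\label{T2}\\
|\Psi_\sigma-\mathrm{id}|+|\nabla\Psi_\sigma-I|&\le C\delta&&\text{for }y\in D_\sigma.\label{T3}
\end{align}
These are clear for $j=0$. For $j\ge1$, $\tau_\sigma$ is affine in $y$ with slope $a(\Psi_\sigma(q_j,t))$. So the left-hand side of \eqref{T1} is at most $C\delta|y-q_j|$ for every $y$. This proves \eqref{T1}, and also \eqref{T2}, because
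\[
(\tau_{\sigma q}-\tau_\sigma)(y,t)=(a\circ\Psi_\sigma-\nabla_y\tau_\sigma)(q,t)\,(y-q).
\]
Finally, $\nabla_t\tau_\sigma$ is a product of $j$ matrices $I+O(\delta|q_{i+1}-q_i|)=I+O(\delta2^{-i})$, where $q_{j+1}:=y$. Together with \eqref{T2} and $|\nabla_y\tau_\sigma|\le\delta$, this gives \eqref{T3}.

\subsection{Twisted cracks}
\begin{proposition}\label{steps}
Assume that $p<2$ or that $V$ is involutive. Let $x_0\in\Omega$, let $\nu\perp V(x_0)$ be a unit vector, and let $c\in\R$. For small $r$ there are $s_r\in SBV_{V_r}(Q;[0,1])$ such that, as $r\to0$,
\[
s_r\to\chi_{\{x\cdot\nu>c\}}\text{ in }L^1,\qquad\nabla s_r\to0\text{ in }L^p,\qquad D^ss_r=\bn_r|D^ss_r|,
\]
with $\bn_r\to\nu$ uniformly. Consequently, for $\zeta\in C_c^\infty(Q;[0,1])$,
\begin{equation}\label{mass}
\int_Q\zeta\de|D^ss_r|\to\int_{\{x\cdot\nu=c\}}\zeta\de\cH^{N-1}.
\end{equation}
\end{proposition}
\begin{proof}
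Formula \eqref{mass} follows from the other claims by testing $\nu\cdot Ds_r$ with $\zeta$. If $V$ is involutive, Frobenius' theorem gives a smooth function $\vartheta$ near $x_0$ with $\nabla\vartheta\perp V$, $\vartheta(x_0)=0$, and $\nabla\vartheta(x_0)=\nu$. We take $s_r:=\chi_{\{\vartheta(x_0+rx)>rc\}}$.

Now let $p<2$, and choose coordinates with $\nu=e_N$. The field $\nu-P(x_0+rx)\nu$ is orthogonal to $V_r$. On $Q$ it is a positive multiple of $(-a,1)$, where, after a cut-off outside $Q$, $|a|+|\nabla a|\le\delta=O(r)$. We apply the constructions above with $N-1$ in place of $k$ and with
\[
v_\sigma(y,t):=\chi_{\{t>\tau_\sigma(y,c)\}}.
\]
By \eqref{T2}, Lemma \ref{branch} applies with $\varrho=C\delta$. We have $Dv_\sigma=(-\nabla_y\tau_\sigma(y,c),1)D_tv_\sigma$. The measures $D_tu_j=\sum\psi_\sigma D_tv_\sigma$ are nonnegative, with mass at most $\cL^{N-1}(D)$. By \eqref{Duj} and \eqref{T1}, the total variation of $Du_j-f_j\cL^N-(-a,1)D_tu_j$ is $O(2^{-j})$. Therefore
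\begin{equation}\label{Du}
Du=f\cL^N+(-a,1)D_tu,\qquad D_tu\ge0.
\end{equation}
Each $u_j(y,\cdot)$ is a nondecreasing step function with at most $\cN(y)$ jumps. By Lemma \ref{count}, $\cN(y)<\infty$ for a.e.\ $y$, so the same holds for $u(y,\cdot)$. By slicing, $D_tu$ is concentrated on $S(u)$. Then \eqref{Du} shows that $u\in SBV$, $\nabla u=f$, and $D^su=(-a,1)D_tu$. We take $s_r:=u|_Q$, and the convergences follow from Lemma \ref{branch}.
\end{proof}

\begin{theorem}\label{logflex}
If $\dim V<N$ and $\beta>2$, there exists a bounded $u\in SBV_V$ with $0<\cH^{N-1}(S(u))<\infty$ and $\Upsilon_\beta(|\nabla u|)\in L^1(\Omega)$.
\end{theorem}
\begin{proof}
Carry out the second construction in the last proof with $c=0$ and $1<\gamma<\beta-1$. Lemma \ref{branch} gives $\Upsilon_\beta(|\nabla s_r|)\in L^1$. Since $|a|\le1$, slicing gives $\cH^{N-1}(S(s_r))\le\sqrt2\int_D\cN\de y<\infty$. If $\zeta\in C_c^\infty(Q;[0,1])$ and $\zeta(0)=1$, then by \eqref{mass} the jump set of $\zeta s_r$ has positive measure for small $r$. Take $u(x):=(\zeta s_r)((x-x_0)/r)\,e_1$.
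\end{proof}

\section{The relaxed energy}\label{sec:relax}
\begin{theorem}\label{main}
Assume $(H_1)$--$(H_4)$.
\begin{itemize}
\item[(i)] If $p<2$ or $V$ is involutive, then for every $(g,G)\in BV\times L^p$
\begin{equation}\label{repr}
\cF_V(g,G)=\int_\Omega H_{V(x)}(\nabla g,G)\de x+\int_\Omega\Phi_{V(x)}(D^sg),
\end{equation}
with the densities \eqref{Phi} and \eqref{H}. This is finite exactly on the $V$-compatible pairs.
\item[(ii)] If $p\ge2$ and $\widehat V$ has constant dimension, then \eqref{repr} holds with $\widehat V(x)$ in place of $V(x)$ on the right-hand side.
\item[(iii)] If $p\ge2$ and $V$ is not involutive in $\Omega$, then $\cF_V=+\infty$ at some smooth $V$-compatible pair.
\end{itemize}
\end{theorem}

Under the assumptions of (ii), $\widehat V$ is a smooth involutive field and $\cF_V=\cF_{\widehat V}$ by Theorem \ref{bracket}. So (ii) follows from (i). For (iii), take sections $X,Y$ of $V$ such that $Z=[X,Y]$ is not a section. By Theorem \ref{bracket} and a passage to the limit in $D^su_n\,Z=0$, pairs of finite energy satisfy $(Dg-G\cL^N)Z=0$. This fails for the $V$-compatible pair $g=0$, $G=e_1\otimes(Z-PZ)$.

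It remains to prove (i), so \emph{for the rest of the section we assume that $p<2$ or that $V$ is involutive}. We begin with one lemma for each bound.

\begin{lemma}\label{alberti}
Let $M\in L^1(\Omega;\R^{m\times N})$ with $MP=0$, and let $\eps>0$. There exists $w\in SBV_V(\Omega;\R^m)$ such that
\[
\|w\|_{L^1}+\|\nabla w+M\|_{L^p}\le\eps,\qquad\int_{S(w)}h([w],\nu(w))\de\cH^{N-1}\le\int_\Omega\widetilde\Phi(x,M)\de x+\eps.
\]
\end{lemma}
\begin{proof}
We may assume $M$ bounded. Otherwise we treat each $M\chi_{\{i-1\le|M|<i\}}$ with tolerance $2^{-i}\eps$ and add the results, the series being convergent in $BV$.

Fix $\eps'>0$ and a Lebesgue point $x_0$ of $M$ and of $\widetilde\Phi(\cdot,M)$. Write $M(x_0)=\sum_i\lambda_i\otimes\nu_i$ with $\nu_i\perp V(x_0)$ and $\sum_ih(\lambda_i,\nu_i)<\widetilde\Phi(x_0,M(x_0))+\eps'$. For $\zeta\in C_c^\infty(Q;[0,1])$ and an integer $l$, consider
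\[
z(x):=\zeta(x)\sum_i\lambda_i\big(l^{-1}\lfloor l\,x\cdot\nu_i\rfloor-x\cdot\nu_i\big).
\]
Then $\nabla z=-\zeta M(x_0)+O(|\nabla\zeta|/l)$. Choosing first $\zeta$ and then $l$, we get $\int_Q|\nabla z+M(x_0)|^p\de x<\eps'$ and
\begin{equation}\label{stairs}
\sum_i\frac{h(\lambda_i,\nu_i)}l\sum_{c\in\Z/l}\int_{\{x\cdot\nu_i=c\}}\zeta\de\cH^{N-1}<\widetilde\Phi(x_0,M(x_0))+\eps'.
\end{equation}
On $Q$, each $\lfloor l\,x\cdot\nu_i\rfloor$ is a constant plus finitely many functions $\chi_{\{x\cdot\nu_i>c\}}$. Replace these by the functions of Proposition \ref{steps}. We obtain uniformly bounded $z_r\in SBV_{V_r}$ with $\nabla z_r\to\nabla z$ in $L^p$. By $(H_3)$, $(H_4)$, and \eqref{mass}, the upper limit of their surface energies is at most the left-hand side of \eqref{stairs}.

Hence, for all small $r$, the function $w(x):=rz_r((x-x_0)/r)$ belongs to $SBV_V$, has compact support in $Q(x_0,r)$, and satisfies $|w|\le\eps'$,
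\[
\int_{Q(x_0,r)}|\nabla w+M|^p\de x\le\eps'r^N,\qquad\int_{S(w)}h\de\cH^{N-1}\le\int_{Q(x_0,r)}\big(\widetilde\Phi(x,M)+\eps'\big)\de x.
\]
By Vitali's theorem, countably many disjoint cubes of this kind cover almost all of $\Omega$. We add the corresponding functions and take $\eps'$ small.
\end{proof}

For the lower bound it is not enough to freeze $V$ at $x_0$. The part of the jump that violates the frozen constraint is small only as a measure, and a bulk energy of growth $p>1$ cannot absorb it. The branching construction replaces it by an error that is small in $L^p$.

\begin{lemma}\label{untwist}
Let $x_0\in\Omega$, $L:=V(x_0)$, and $r_n\to0$. Let $w_n\in SBV_{V_{r_n}}(Q;\R^m)$ be uniformly bounded and supported in a fixed compact subset of $Q$. If $A+\int_Q\nabla w_n\de x\to B$, then
\[
H_L(A,B)\le\liminf_{n\to\infty}E(Ax+w_n;Q).
\]
\end{lemma}
\begin{proof}
We may assume that the energies are bounded, and with them $\|\nabla w_n\|_{L^p}$ and $|Dw_n|(Q)$. We drop the index $n$ and write $o(1)$ for quantities that vanish as $n\to\infty$. By Proposition \ref{dens}(i),
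\begin{equation}\label{freeze}
\int_Q\widetilde\Phi(x_0,D^sw)\le\int_{S(w)}h([w],\nu(w))\de\cH^{N-1}+o(1).
\end{equation}
Recall that an orientation-preserving diffeomorphism $\Psi$ pushes $D^s(w\circ\Psi)$ forward to
\begin{equation}\label{push}
D^sw\;\Big(\frac{\nabla\Psi}{\det\nabla\Psi}\circ\Psi^{-1}\Big).
\end{equation}

If $V$ is involutive, rescaling a Frobenius chart gives diffeomorphisms $\Psi$ that tend to the identity in $C^1$ near $\overline Q$ and satisfy $\nabla\Psi\,L=V_r\circ\Psi$. For $u:=w\circ\Psi$ the measure $D^su$ takes values in $\M_L$. We conclude by \eqref{freeze}, \eqref{push}, and Proposition \ref{dens}(ii), (iii) with $Z=\nabla u$.

Otherwise $p<2$ and $1\le k<N$. Choose orthonormal coordinates with $L=\R^k\times\{0\}$. On $Q$ we have $V_r(x)=\{(\xi,a(x)\xi):\xi\in\R^k\}$, where $a$ is as in Section \ref{sec:flex} with $\delta=o(1)$. Fix $\eta$ and take $\gamma=2$. The set $O:=\bigcup_jO_j$ has density at most $C\eta$. All estimates of Section \ref{sec:flex} survive a common translation of the grids. By averaging over such translations we can arrange that
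\begin{equation}\label{bad}
\int_{Q\cap\{y\in O\}}(1+|\nabla w|^p)\de x\le C\eta,
\end{equation}
with $C$ independent of $n$ and $\eta$.

By \eqref{T3}, for large $n$ each $\Psi_\sigma$ is a diffeomorphism of $D_\sigma\times\R^{N-k}$ onto itself. Set $v_\sigma:=w\circ\Psi_\sigma$. By \eqref{T2} and by \eqref{perturb} in the variable $t$, Lemma \ref{branch} applies with
\[
\varrho(y):=C\delta\,|Dw(y,\cdot)|(\R^{N-k}),\qquad\|\varrho\|_{L^1}\le C\delta|Dw|(Q)=o(1).
\]
Write \eqref{Duj} as $Du_j=Z_j\cL^N+\Sigma_j$, where
\[
Z_j:=f_j+\sum_{|\sigma|=j}\psi_\sigma(\nabla w\circ\Psi_\sigma)\nabla\Psi_\sigma,\qquad\Sigma_j:=\sum_{|\sigma|=j}\psi_\sigma D^sv_\sigma.
\]
All these objects are supported in one compact subset of $Q$.

We first estimate $\Sigma_j$. The weights $\psi_\sigma$ sum to $1$ and are invariant under $\Psi_\sigma$. By \eqref{T1}, $\nabla\Psi_\sigma$ maps unit vectors of $L$ to within $C2^{-j}$ of $V_r\circ\Psi_\sigma$, and $D^sw$ annihilates $V_r$. Thus \eqref{push} and \eqref{T3} give $|\Sigma_j|(Q)\le C$ and
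\begin{equation}\label{surf}
|\Sigma_jP(x_0)|(Q)\le C2^{-j},\qquad\int_Q\widetilde\Phi(x_0,\Sigma_j)\le\int_Q\widetilde\Phi(x_0,D^sw)+C\delta.
\end{equation}

To estimate $Z_j$, put $T_jF:=\sum_{|\sigma|=j}\psi_\sigma F\circ\Psi_\sigma$. By Jensen's inequality,
\begin{equation}\label{jensen}
\int|T_jF|^p(y,t)\de t\le(1+C\delta)\int|F|^p(y,t)\de t.
\end{equation}
For $F\in C_c^1$ the sequence $T_jF$ converges uniformly, by \eqref{T2}. By density, $T_j\nabla w$ converges \emph{strongly} in $L^p$ to some $F_\infty$. For $y\notin O$ the sum defining $T_j$ has a single term, and there we change variables in the integral of $W(A+T_j\nabla w)-W(A)$. For $y\in O$ we use \eqref{jensen} and \eqref{bad}. Letting $j\to\infty$, we find
\begin{equation}\label{bulk}
\int_QW(A+F_\infty)\de x\le\int_QW(A+\nabla w)\de x+C\eta+C\delta.
\end{equation}
A change of variables in each term also gives $\int_QF_\infty\de x=\int_Q\nabla w\de x+O(\delta)$. Finally, $\sup_j\|Z_j-T_j\nabla w\|_{L^p}=o(1)$ by Lemma \ref{branch} and \eqref{T3}.

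Along a subsequence of $j$, we have $Z_j\wto Z$ in $L^p$, with $\|Z-F_\infty\|_{L^p}=o(1)$, and $\Sigma_j\to Du-Z\cL^N$ weakly-*. By \eqref{surf} the last measure takes values in $\M_L$. Proposition \ref{dens}(iii), Reshetnyak's theorem, \eqref{freeze}, \eqref{surf}, \eqref{bulk}, and $(H_1)$ now yield
\[
H_L\Big(A,A+\int_QZ\de x\Big)\le E(Ax+w;Q)+C\eta+o(1).
\]
We let $n\to\infty$, using Proposition \ref{dens}(ii), and then $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}\textup{(i)}]
By coercivity and a diagonal argument, $\cF_V$ is sequentially lower semicontinuous under strong $L^1$ convergence of $g$ and weak $L^p$ convergence of $G$. By Proposition \ref{dens}, the right-hand side of \eqref{repr} is finite exactly on $V$-compatible pairs. In Steps 1 and 2, $(g,G)$ is such a pair.

\step1{Upper bound -- disarrangements}
With $\Sigma:=Dg-G\cL^N$, we show that
\begin{equation}\label{J}
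\cF_V(g,G)\le J(g,G):=\int_\Omega W(G)\de x+\int_\Omega\widetilde\Phi(x,\Sigma).
\end{equation}
If $g\in W^{1,1}$, it suffices to use the competitors $g+w$, where $w$ is given by Lemma \ref{alberti} with $M=\nabla g-G$.

In general, the pairs $(\pi_l(g),\nabla\pi_l(g)G)$ are $V$-compatible by the chain rule, and they converge to $(g,G)$ in the norm of $BV\times L^p$. So we may assume $g$ bounded. Take a locally finite partition of unity $\{\zeta_i\}\subset C_c^\infty(\Omega)$ and mollifiers $\rho_i$, and set
\[
g':=\sum_i\rho_i*(\zeta_ig),\quad G':=\sum_i\rho_i*(\zeta_iG+g\otimes\nabla\zeta_i),\quad\Sigma':=\sum_i\rho_i*(\zeta_i\Sigma).
\]
Then $\nabla g'=G'+\Sigma'$. The measure $\zeta_i\Sigma$ differs from $D(\zeta_ig)$ by an $L^p$ function, and $\zeta_i\Sigma P=0$. By Friedrichs' lemma, $(\rho_i*(\zeta_i\Sigma))P\to0$ in $L^p$ as the radius of $\rho_i$ shrinks. We can thus choose the radii so that $g'\to g$ in $L^1$, $G'+\Sigma'P\to G$ in $L^p$, and $\Sigma'\cL^N\to\Sigma$ strictly. The pairs $(g',G'+\Sigma'P)\in W^{1,1}\times L^p$ are $V$-compatible, and by Reshetnyak's theorem their energies $J$ tend to $J(g,G)$. This proves \eqref{J}.

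\step2{Upper bound -- oscillations}
Fix $\eps>0$. Let $x_0$ be a Lebesgue point of $\nabla g$, of $H_{V}(\nabla g,G)$, and, in the $L^p$ sense, of $G$. Let $(\varphi,\Xi)$ be optimal within $\eps$ for $H_{V(x_0)}(\nabla g(x_0),G(x_0))$, and extend it periodically. For odd $n$ and $x\in Q(x_0,r)$ put $z:=n(x-x_0)/r$ and
\[
g_n:=g+\frac rn\varphi(z),\qquad G_n:=G+\nabla\varphi(z)-\Xi(z)(I-P(x)).
\]
This modification preserves \eqref{compat} and $D^sg$. By $(H_1)$ and Proposition \ref{dens}(i), for all small $r$ and uniformly in $n$,
\[
\int_{Q(x_0,r)}\big(W(G_n)+\widetilde\Phi(x,\nabla g_n-G_n)\big)\de x\le\int_{Q(x_0,r)}\big(H_{V(x)}(\nabla g,G)+2\eps\big)\de x.
\]
By Vitali's theorem there are finitely many disjoint cubes of this kind outside which $W(G)+\widetilde\Phi(x,\nabla g-G)$ has integral less than $\eps$. Modify $(g,G)$ in each of them. Then $g_n\to g$ in $L^1$ and $G_n\wto G$ in $L^p$. Applying \eqref{J} to $(g_n,G_n)$ and letting $n\to\infty$ and $\eps\to0$, we obtain the inequality $\le$ in \eqref{repr}.

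\step3{Lower bound -- singular part}
Let $u_n$ be admissible for $\cF_V(g,G)$. We may assume that $E(u_n;\Omega)$ has a finite limit and that the measures $E(u_n;\cdot)$ converge weakly-* to $\mu$. Then $D^su_n\to Dg-G\cL^N$ weakly-*, so $(g,G)$ is $V$-compatible. For every nonnegative $\zeta\in C_c(\Omega)$, Reshetnyak's theorem gives
\[
\int_\Omega\zeta\de\mu\ge\int_\Omega\zeta\,\widetilde\Phi(x,Dg-G\cL^N).
\]
Hence the mass of the singular part of $\mu$ is at least the second integral in \eqref{repr}.

\step4{Lower bound -- bulk}
It remains to show that $\frac{\mathrm d\mu}{\mathrm d\cL^N}(x_0)\ge H_{V(x_0)}(A,B)$ for a.e.\ $x_0$, where $A:=\nabla g(x_0)$ and $B:=G(x_0)$. We may suppose that this derivative exists and is finite, that $g$ is approximately differentiable at $x_0$, and that $x_0$ is a Lebesgue point of $G$. Choose $r_i\to0$ with $\mu(\partial Q(x_0,r_i))=0$. By $(H_3)$, if $n_i$ grows fast enough, then
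\[
w_i(x):=\frac{u_{n_i}(x_0+r_ix)-g(x_0)}{r_i}-Ax
\]
belongs to $SBV_{V_{r_i}}(Q;\R^m)$ and satisfies
\[
w_i\to0\text{ in }L^1,\qquad A+\int_Q\nabla w_i\de x\to B,\qquad E(Ax+w_i;Q)\to\frac{\mathrm d\mu}{\mathrm d\cL^N}(x_0).
\]

Fix an integer $K$. We first replace $w_i$ by $\pi_l(w_i)$, for a suitable $l\le K$. Consider a jump with $|w^-|\le|w^+|$ and $2^{l_0}<|w^+|\le2^{l_0+1}$. It is altered only if $l\le l_0$, and
\[
\sum_{l\le l_0}|\pi_l(w^+)-\pi_l(w^-)|\le C|w^+-w^-|.
\]
Indeed, if $|w^-|\ge2^{l_0-1}$ at most two terms are nonzero. Otherwise $|w^+-w^-|\ge2^{l_0-1}$, while $|\pi_l|\le C2^l$. The bulk density is unchanged on $\{|w_i|\le2^l\}$ and equals $W(A)$ on $\{|w_i|\ge2^{l+1}\}$. On the remaining set it is at most $C(1+|\nabla w_i|^p)$, and these sets are disjoint for different $l$. By averaging, some $l\in\{1,\dots,K\}$ increases the energy by at most $C/K+o(1)$. The truncated functions are bounded by $C2^K$ and tend to $0$ in $L^p$.

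Next take $K$ functions $\zeta\in C_c^\infty(Q;[0,1])$ with $\cL^N(\{\zeta<1\})\le1/K$ and with pairwise disjoint sets $\{0<\zeta<1\}$. Multiplication by $\zeta$ does not increase the surface energy, by $(H_3)$. For one of the $K$ choices it increases the bulk energy by at most $C/K+o(1)$.

By H\"older's inequality, the two modifications change the mean gradient by at most $CK^{1/p-1}+o(1)$. Along a subsequence, Lemma \ref{untwist} therefore gives
\[
H_{V(x_0)}(A,B_K)\le\frac{\mathrm d\mu}{\mathrm d\cL^N}(x_0)+\frac CK\qquad\text{with }|B_K-B|\le CK^{1/p-1}.
\]
We conclude by letting $K\to\infty$ and using Proposition \ref{dens}(ii).
\end{proof}

\section{Dimension reduction for a film with helicoidal fibres}\label{sec:film}
Let $N=m=3$ and $\Omega=\omega\times I$, where $\omega\subset\R^2$ is a bounded Lipschitz domain and now $I=(-\frac12,\frac12)$. This is a film of thickness $\eps$ in rescaled variables, and $\nabla_\alpha$ denotes the in-plane gradient. Given a smooth angle $\theta(x_3)$ with $\theta'>0$, put
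\[
X:=(\cos\theta,\sin\theta),\qquad\bn:=(-\sin\theta,\cos\theta),\qquad\tilde\bn:=(\bn,0).
\]
The field $V:=\operatorname{span}\{(X,0),e_3\}=\tilde\bn^\perp$ is a contact field, since $\tilde\bn\cdot\operatorname{curl}\tilde\bn=-\theta'$. For $\eps_n\to0^+$ and $(\bar u,\bar d)\in L^1(\omega;\R^3)\times L^p(\omega;\R^3)$, define
\begin{multline*}
\cF^\theta_{3d,2d}(\bar u,\bar d):=\inf\Big\{\liminf_{n\to\infty}\Big(\int_\Omega W\Big(\nabla_\alpha u_n\Big|\frac{\nabla_3u_n}{\eps_n}\Big)\de x+\int_{S(u_n)}h([u_n],\nu(u_n))\de\cH^2\Big):\\
u_n\in SBV_V,\ u_n\to\bar u\text{ in }L^1,\ \int_I\frac{\nabla_3u_n}{\eps_n}\de x_3\wto\bar d\text{ in }L^p\Big\}.
\end{multline*}
This is the functional $\cF_{3d,2d}$ of \cite{CMMO}, with the added requirement that cracks do not cut the fibres.

\begin{theorem}\label{membrane}
Assume $(H_1)$--$(H_4)$ and let $W$ be convex. Then $\cF^\theta_{3d,2d}(\bar u,\bar d)$ is finite if and only if $\bar u\in W^{1,p}(\omega;\R^3)$, and in that case it equals $\int_\omega W_\theta(\nabla\bar u,\bar d)\de x_\alpha$. For $p\ge2$, $W_\theta(A,d)=W(A|d)$. For $p<2$,
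\begin{multline}\label{Wtheta}
W_\theta(A,d)=\inf\Big\{\int_I\big(W(A-b\otimes\bn\,|\,d+z)+h(b,\tilde\bn)\big)\de x_3:\\ b,z\in L^p(I;\R^3),\ \int_Iz\de x_3=0\Big\}.
\end{multline}
\end{theorem}
\begin{proof}
For $\bar u\in W^{1,p}$ and $b,z\in L^p(\Omega;\R^3)$ with $\int_Iz\de x_3=0$, set
\[
\mathcal E(b,z):=\int_\Omega\big(W(\nabla\bar u-b\otimes\bn\,|\,\bar d+z)+h(b,\tilde\bn)\big)\de x.
\]
When $p\ge2$ we allow only $b=0$. In both cases $\inf\mathcal E=\int_\omega W_\theta(\nabla\bar u,\bar d)\de x_\alpha$. For $p\ge2$ this is Jensen's inequality. For $p<2$ the inequality $\ge$ follows from Fubini's theorem. For the converse, take a dense sequence of competitors in \eqref{Wtheta} starting with $(0,0)$, choose at each $x_\alpha$ the best of the first $l$, and let $l\to\infty$.

\step1{Upper bound}
Given $(b,z)$, choose $d_n\in C_c^\infty(\Omega;\R^3)$ with $d_n\to\bar d+z$ in $L^p$ and $\eps_n\|d_n\|_{C^1}\to0$. Let $w_n$ be given by Lemma \ref{alberti} with $M=b\otimes\tilde\bn$ and tolerance $\eps_n^2$, or let $w_n=0$ if $p\ge2$. Since $Me_3=0$, we have $\eps_n^{-1}\nabla_3w_n\to0$ in $L^p$. Hence
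\[
u_n:=\bar u+\eps_n\int_0^{x_3}d_n(x_\alpha,s)\de s+w_n
\]
is admissible, and the upper limit of its energies is at most $\mathcal E(b,z)$.

\step2{Lower bound}
Let $u_n$ be admissible with bounded energy, and write $D^su_n=b_n\otimes\tilde\bn$. If $p\ge2$, the measures $b_n$ vanish by Theorem \ref{bracket}. Along a subsequence, $b_n\to b$ weakly-*, and the rescaled gradients converge weakly in $L^p$ to some $(G|\bar d+z)$ with $\int_Iz\de x_3=0$. In $\Omega$ we get $D_\alpha\bar u=G\cL^3+b\otimes\bn$. Multiplying by $X$ shows that, for a.e.\ $x_3$, the derivative of $\bar u$ in the direction $X(x_3)$ lies in $L^p(\omega)$. Two independent directions give $\bar u\in W^{1,p}$, and then $b=(\nabla\bar u-G)\bn\in L^p$. By convexity and Reshetnyak's theorem, the lower limit of the energies is at least $\mathcal E(b,z)$.
\end{proof}

For example, let $W(F)=|F|^p$ and $h(\lambda,\nu)=\kappa|\lambda|$. When $d=0$, the choice $z=0$ is optimal in \eqref{Wtheta}, and $b$ can be found pointwise. This gives
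\[
\lim_{p\to2^-}W_\theta(A,0)=|A|^2-\int_I\max\{|A\bn|-\kappa/2,\,0\}^2\de x_3,
\]
whereas $W_\theta(A,0)=|A|^2$ at $p=2$. If the fibres make a uniform half turn, the limit tends to $|A|^2/2$ as $\kappa\to0$. For weak interfaces, then, the stiffness of the film nearly doubles when $p$ reaches $2$.

\section{Conclusions}\label{sec:concl}
A constraint on the orientation of cracks passes unchanged to the disarrangement tensor when $p<2$. When $p\ge2$ it also propagates to all Lie brackets of the protected directions. For the single direction $e_3$ of \cite{CMMO} there are no brackets and the two regimes agree. One further, rotating direction separates them: disarrangements then occur at their untwisted cost for $p<2$, and not at all for $p\ge2$.

Three questions are not settled here. For $p\ge2$, the representation formula assumes that $\widehat V$ has constant dimension. The logarithmic rigidity theorem is proved only for contact fields in three dimensions, although the matching construction works for every $V$. Finally, Theorem \ref{membrane} assumes that $W$ is convex; otherwise we expect oscillations on the scale of the thickness to enter the cell formula.

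\end{document}
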